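# Thermodynamic Limits of the Critical Ising Model in Dimensions d ≥ 4 at Nearly the Cost of Coin Tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt, Galun, and Ron asked whether thermodynamic limits of discrete models can be calculated to accuracy ε in O(ε⁻²) operations, the cost of estimating the bias of a coin. We prove bounds of this order for the zero-field nearest-neighbor Ising ferromagnet in dimensions d ≥ 4, at and above the critical temperature. At a given temperature, the infinite-volume average of any local observable is obtained in O(ε⁻²) expected operations when d ≥ 5, and in that many times a power of log(1/ε) when d = 4. The constants remain bounded at the critical point. In four dimensions the critical temperature itself is obtained at the same cost, and a critical configuration in a box with free boundary conditions is sampled, with small total-variation error, in nearly linear time. The proofs rest on a bound, valid on every graph, for the relaxation time of a weighted worm process, and on a multilevel procedure that brings this process to equilibrium.

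**KEY WORDS:** Ising model; thermodynamic limit; critical slowing down; volume factor; worm algorithm; critical temperature.

## 1. INTRODUCTION

A Monte Carlo calculation of an infinite-volume average to accuracy ε ordinarily pays three times. It needs about ε⁻² independent measurements. Each is made on a lattice whose volume grows as ε decreases. At a critical point, the number of sweeps between independent measurements grows with the lattice as well.

Brandt, Galun, and Ron [1] proposed that the last two costs, the volume factor and the critical slowing down, can both be removed. They called an algorithm *optimal* if its total work is O(ε⁻²). They constructed such algorithms for Gaussian models, and gave numerical evidence that the critical temperature of the planar Ising model can be found at this cost. They left the question open for discrete models in general, and singled out higher-dimensional problems, such as four-dimensional ones, as standing to gain most.

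Rigorous bounds for the Ising model have remained far from this goal. Polynomial-time algorithms go back to refs. 2 and 3. Polynomial mixing is known for the worm process [4] and for the random-cluster dynamics [5], and ref. 6 treats the near-critical single-spin dynamics. The fastest general sampler, due to Feng, Guo, and Zhang [7], takes Õ(N²) operations on N sites, where Õ hides a power of a logarithm. Used as a black box, it gives Õ(ε⁻⁴) for the four-dimensional problems considered here. Nearly linear samplers are known in a nonzero field [8], and in zero field up to the tree threshold (2d − 1) tanh β = 1 [9]. That threshold lies strictly inside the high-temperature phase of the lattice.

The purpose of this article is to reach the critical point. For the zero-field nearest-neighbor model on Z^d we prove the following.

**A. Local observables.** Let d ≥ 4 and β_* > 0. For any given β ∈ [β_*, β_c], the infinite-volume average of a fixed local observable, such as the energy, can be calculated with root-mean-square error ε. The expected work is O(ε⁻²) if d ≥ 5 and Õ(ε⁻²) if d = 4, uniformly in β (Section 4.2).

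**B. Critical temperature and susceptibility.** Let d = 4. With probability at least 3/4, β_c can be calculated to accuracy ε in Õ(ε⁻²) operations. For β < β_c, the susceptibility χ can likewise be calculated to relative accuracy ε in Õ(χ²ε⁻²) operations (Section 4.4).

**C. Sampling.** Let d = 4 and β ≤ β_c. A configuration in a free box of N sites can be generated with total-variation error δ in O(N log^C(N/δ)) expected operations (Section 3.4).

Two ingredients are needed. In Section 2 we show that a suitably weighted worm process relaxes in work proportional to the volume times a bubble diagram. In Section 3 we supply the equilibrium starting configuration that such a bound requires. The lattice is cooled in blocks slightly larger than the current correlation length, and the blocks are enlarged from level to level. The procedure follows ref. 1 in working on a growing sequence of domains, but it uses no coarse Hamiltonians.

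An *operation* is an arithmetic operation or comparison, an evaluation of an elementary function, a memory access, or the generation of a random number. The algorithms contain only finitely many integer constants; in particular, β_c is not built into them. Constants c, C may change from line to line. They depend only on d, except in Sections 4.1 and 4.2, where they may also depend on β_* and on the observable. Throughout, ε, δ ∈ (0, 1/2).

## 2. THE WEIGHTED WORM PROCESS: RELAXATION ON AN ARBITRARY GRAPH

The worm process is due to Prokof'ev and Svistunov [10]. Weights depending on the separation of its two ends were used by Wolff [11] to enhance large separations. Here they will suppress large separations.

Our proof uses the cycle unwinding and the complementary configurations of Jerrum and Sinclair [2], applied to the worm in ref. 4. Exchanges of cycles between two independent samples also appear in refs. 7 and 12. The gain here comes from two steps. Enflo's inequality [13] lets us unwind one cycle at a time with no loss. Averaging over the starting point on that cycle then cancels the usual factor of path length.

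### 2.1. Three Representations

Let H be a finite simple graph. For an edge e = uv write σ_e = σ_uσ_v, and for a set A of sites write σ_A = ∏_{x∈A} σ_x. The Ising average ⟨·⟩_{H,β} is taken with weights exp(β Σ_e σ_e), where β > 0. Put τ = tanh β.

For an edge set η, let ∂η be its set of sites of odd degree. The high-temperature expansion gives

$$
\langle\sigma_A\rangle_{H,\beta}=\frac1Z\sum_{\partial\eta=A}\tau^{|\eta|},\qquad Z=\sum_{\partial\eta=\emptyset}\tau^{|\eta|}. \tag{1}
$$

The *loop measure* is μ(η) = τ^{|η|}/Z on the set Ω of even subgraphs, that is, those with ∂η = ∅.

Let φ = φ_{H,β} be the random-cluster measure with cluster weight 2 and edge parameter p = 1 − e^{−2β} = 2τ/(1 + τ). We use the following standard facts [14, 15].

1. Adding each edge independently with probability τ to a sample of μ gives a sample ω of φ. A uniform even subgraph of ω has law μ. Independent fair signs on the clusters of ω give an Ising configuration. Each conversion takes linear time.

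2. For sites x, y and any edge set Γ,

$$
\phi(x\leftrightarrow y)=\langle\sigma_x\sigma_y\rangle,\qquad
\phi\Big[\prod_{e\in\Gamma}\Big(\frac{2\omega_e}{p}-1\Big)\Big]=\Big\langle\prod_{e\in\Gamma}\sigma_e\Big\rangle. \tag{2}
$$

3. Increasing functions are positively correlated under φ (the FKG inequality). The conditional law of φ, given the states of some edges, increases stochastically with those states. In particular, φ_H increases with H.

4. Given the clusters that meet a fixed set of sites, the rest of ω has the random-cluster law of the graph induced on the remaining sites.

Facts 3 and 4 and the first identity in (2) also hold for unequal nonnegative couplings.

### 2.2. Description of the Process

Let H have n sites and degrees at most D. Choose positive weights satisfying

$$
W(x,x)=1,\qquad W(x,y)\ge\langle\sigma_x\sigma_y\rangle_{H,\beta}. \tag{3}
$$

Fix a site x, the *tail*. Let Ω_x consist of the edge sets α with ∂α = {x}△{y} for some site y. This site, the *head*, is determined by α, and y = x exactly when α ∈ Ω. Give α the mass

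$$
m_x(\alpha)=W(x,y)\,\tau^{|\alpha|}/Z,
$$

so that m_x = μ on Ω. A *worm update* of η ∈ Ω consists of three steps.

1. Choose x uniformly, and set α = η.
2. Select each edge e at the head with probability 1/D, and no edge with the remaining probability. If e is selected, replace α by α△e with probability min{1, m_x(α△e)/m_x(α)}.
3. If α ∈ Ω, return α. Otherwise go back to step 2.

Let P be the resulting transition matrix on Ω. A *sweep* consists of 2Dn applications of (I + P)/2.

### 2.3. The Relaxation Time

**Relaxation Theorem.** *Assume (3). Then P is reversible with respect to μ, and for every function f on Ω,*

$$
\operatorname{Var}_\mu f\le Dn\,(f,(I-P)f)_\mu. \tag{4}
$$

*Hence a sweep has norm at most 1/e on the functions of mean zero in L²(μ). In equilibrium, the mean number of executions of step 2 in one update is*

$$
\frac1n\sum_{x,y}W(x,y)\langle\sigma_x\sigma_y\rangle_{H,\beta}. \tag{5}
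$$

*Proof.* Let K_x be the transition matrix of step 2. It is reversible with respect to m_x. Every α ∈ Ω_x contains a path from its head to x, so Ω can be reached from every state.

Let P_x describe an update with tail x. Let f_x(α) be the expected value of f at the first visit to Ω, time zero included, of the chain K_x started at α. Then f_x = f and K_x f_x = P_x f on Ω, while K_x f_x = f_x outside Ω. Therefore

$$
(f,(I-P_x)g)_\mu=(f_x,(I-K_x)g_x)_{m_x}.
$$

This proves reversibility and gives

$$
(f,(I-P_x)f)_\mu=\frac1{2D}\sum_{\alpha\to\alpha'}\min\{m_x(\alpha),m_x(\alpha')\}\,[f_x(\alpha)-f_x(\alpha')]^2, \tag{6}
$$

where the sum is over ordered pairs that differ by one move of the head.

By Kac's return-time formula, the mean duration of an update with tail x, started from μ, is m_x(Ω_x). By (1), averaging this over x gives (5).

We turn to (4). For each even subgraph fix a decomposition into edge-disjoint oriented simple cycles. Let η, η′ be independent samples of μ, and let γ_1, …, γ_k be the cycles of η△η′. For s ∈ {0,1}^k, let η^s be η with the edges of all the cycles having s_i = 1 flipped. Write s̄ for the antipode of s.

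The pair $(\eta^s,\eta^{\bar s})$ has the same symmetric difference and the same total number of edges as (η, η′). For uniform s, it therefore again has law μ × μ.

Every function g on {0,1}^k satisfies Enflo's inequality

$$
E[g(s)-g(\bar s)]^2\le\sum_iE[g(s)-g(s^{(i)})]^2,
$$

where $s^{(i)}$ differs from s only in coordinate i. Indeed, in the Walsh expansion the two sides are $4\sum_{|S|\text{ odd}}\hat g(S)^2$ and $4\sum_S|S|\hat g(S)^2$. Taking g(s) = f(η^s) and averaging over the pair, we obtain

$$
2\operatorname{Var}_\mu f\le E\sum_{i=1}^k[f(\eta)-f(\eta\triangle\gamma_i)]^2. \tag{7}
$$

Consider one of these cycles, γ, of length ℓ. For x ∈ γ, let α_{x,j} be η with the first j edges of γ flipped, counting from x. These states form a worm trajectory with tail x that leads from η to η△γ. Apply the Cauchy–Schwarz inequality to the ℓ increments of f_x, and then average over the ℓ choices of x. The two factors of ℓ cancel:

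$$
[f(\eta)-f(\eta\triangle\gamma)]^2\le\sum_{x\in\gamma}\sum_{j=1}^{\ell}[f_x(\alpha_{x,j-1})-f_x(\alpha_{x,j})]^2. \tag{8}
$$

Now fix x and a move α → α′ = α△e that takes the head from y to y′. For a pair (η, η′) that uses this move in (8), put κ = α△η△η′. Then

$$
\partial\kappa=\{x\}\triangle\{y\},\qquad |\alpha|+|\kappa|=|\eta|+|\eta'|.
$$

The set κ determines η△η′ = α△κ. It thus determines the cycle containing e, the arc of that cycle from x to y, and hence η and η′. By (1) and (3), the total probability of the pairs that use the move is at most

$$
\frac{\tau^{|\alpha|}}{Z^2}\sum_{\partial\kappa=\{x\}\triangle\{y\}}\tau^{|\kappa|}
=\frac{\tau^{|\alpha|}}{Z}\langle\sigma_x\sigma_y\rangle\le m_x(\alpha).
$$

The same argument with α′ and κ△e bounds this probability by m_x(α′). Inserting (8) into (7) and comparing with (6), we find

$$
2\operatorname{Var}_\mu f\le2D\sum_x(f,(I-P_x)f)_\mu,
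$$

which is (4). On functions of mean zero, the spectrum of (I + P)/2 therefore lies in [0, 1 − 1/(2Dn)]. This gives the assertion about sweeps. ∎

The bound (4) does not depend on W, whereas the cost (5) does. One should therefore take W as small as (3) permits. With W ≡ 1 the cost of an update is the susceptibility. With W equal to the two-point function it is only the bubble diagram.

## 3. MULTILEVEL EQUILIBRATION OF THE LATTICE MODEL

From now on d ≥ 4. A finite set U ⊂ Z^d is identified with its induced graph, so that boundary conditions are free. Write |x| for the maximum norm and Λ_L = {x : |x| ≤ L}. Let ⟨·⟩_β be the limit of $\langle\cdot\rangle_{\Lambda_L,\beta}$ as L → ∞, and put

$$
G_\beta(x)=\langle\sigma_0\sigma_x\rangle_\beta,\qquad \chi(\beta)=\sum_xG_\beta(x),\qquad \beta_c=\inf\{\beta:\chi(\beta)=\infty\}.
$$

This is the usual critical point [16], and 0 < β_c < 1/2.

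### 3.1. Correlation Bounds

Besides Griffiths' inequality, by which ⟨σ_A⟩ increases with every coupling, we need five published results.

(i) *Lebowitz's inequality* [17]. For any ferromagnetic couplings in zero field,

$$
\langle\sigma_x\sigma_y;\sigma_u\sigma_v\rangle\le\langle\sigma_x\sigma_u\rangle\langle\sigma_y\sigma_v\rangle+\langle\sigma_x\sigma_v\rangle\langle\sigma_y\sigma_u\rangle, \tag{9}
$$

where the semicolon denotes covariance.

(ii) *The Simon–Lieb inequality*, in the form of ref. 18. For couplings J ≥ 0, x ∈ S, and z ∉ S,

$$
\langle\sigma_x\sigma_z\rangle\le\sum_{u\in S,\,v\notin S}J_{uv}\langle\sigma_x\sigma_u\rangle_S\langle\sigma_v\sigma_z\rangle.
$$

(iii) *The infrared bound* (ref. 19; see Eq. (1.6) of ref. 20). There is an integer C₀ such that, for β ≤ β_c,

$$
G_\beta(x)\le W(x):=\min\{1,C_0|x|^{2-d}\}. \tag{10}
$$

(iv) *The susceptibility bound* [21, 22]. For 0 < t ≤ β_c,

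$$
\chi(\beta_c-t)\le Ct^{-1}\log(2/t). \tag{11}
$$

(v) *The lower bound of Duminil-Copin and Panis* (Theorem 1.4 of ref. 20). Let ℓ(β) be the least k ≥ 1 for which some set S ∋ 0 of diameter at most 2k satisfies

$$
\beta\sum_{u\in S,\,v\notin S,\,v\sim u}\langle\sigma_0\sigma_u\rangle_{S,\beta}<\tfrac12. \tag{12}
$$

Then $G_\beta(x)\ge c|x|^{2-d}/\log|x|$ whenever β ≤ β_c and 2 ≤ |x| ≤ ℓ(β).

We record three consequences.

*Correlation length.* Summing the bound in (v) gives χ ≥ cℓ²/log(2ℓ). Together with (11), this shows that for every β ≤ β_c − t, inequality (12) holds for some S ⊂ Λ_{ξ(t)−1}, where

$$
\xi(t)=Ct^{-1/2}\log(2/t).
$$

Iterating (ii) with translates of S gives

$$
G_\beta(x)\le2\cdot2^{-|x|/\xi(t)}\qquad(\beta\le\beta_c-t). \tag{13}
$$

*Cost of a sweep.* We always use D = 2d and W(x, y) = W(x − y). By (10) and Griffiths' inequality, (3) then holds on every U and for every β ≤ β_c. If |U| = n, then

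$$
\max_x\sum_{y\in U}W(x-y)^2\le B_n:=\begin{cases}C\log(2n),&d=4,\\ C,&d\ge5.\end{cases} \tag{14}
$$

By (5), a sweep in equilibrium costs O(nB_n) operations on average.

*Energy fluctuations.* By (9) and the Cauchy–Schwarz inequality, for each edge e,

$$
\sum_{e'}\langle\sigma_e;\sigma_{e'}\rangle\le2d\max_x\sum_y\langle\sigma_x\sigma_y\rangle^2. \tag{15}
$$

By (2), Cov(ω_e, ω_{e′}) = (p/2)²⟨σ_e; σ_{e′}⟩ for e ≠ e′. Also, the conditional mean of |ω| given η is (1 − τ)|η| plus a constant, and τ < 1/2. Consequently, for all β ≤ β_c,

$$
\operatorname{Var}_\phi|\omega|\le V_n,\qquad\operatorname{Var}_\mu|\eta|\le V_n,\qquad V_n:=CnB_n. \tag{16}
$$

### 3.2. Cooling and Localization

Use θ = log tanh β as the temperature parameter, and let θ_c be its critical value. Fix an integer q ≥ 2. A *cooling stage* on a set of n sites raises θ by an amount

$$
\Delta\le[(q+1)V_n]^{-1/2} \tag{17}
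$$

and then makes q sweeps at the new value.

**Cooling Lemma.** *Suppose that (17) holds and θ + Δ ≤ θ_c. Then μ_θ is within total-variation distance 2^{−q} of a probability measure ν with the following property. Started from ν, the q sweeps cost O(qnB_n) on average, and their output is within distance 2^{−q} of μ_{θ+Δ}.*

*Proof.* Put ψ(θ) = log Z. Then ψ″ = Var|η| ≤ V_n on (−∞, θ_c]. Let ρ = μ_θ/μ_{θ+Δ}. Taylor's formula gives

$$
\log\mu_\theta[\rho^q]=\psi(\theta-q\Delta)-\psi(\theta)+q[\psi(\theta+\Delta)-\psi(\theta)]\le\tfrac12V_n(q^2+q)\Delta^2\le\tfrac q2.
$$

Hence μ_θ(ρ > 4) ≤ (√e/4)^q ≤ 2^{−q}.

Let ν be μ_θ conditioned on ρ ≤ 4. Then ν ≤ 8μ_{θ+Δ}, so the expected work is at most eight times its equilibrium value. Moreover, the density of ν differs from 1 by at most √7 in L²(μ_{θ+Δ}). By the Relaxation Theorem, the distance after q sweeps is at most (√7/2)e^{−q} ≤ 2^{−q}. ∎

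By (17), cooling the whole lattice in this way would take about √N stages. The next lemma lets us cool small pieces of it instead. Its proof is the standard exploration coupling.

**Localization Lemma.** *Let Q ⊂ U′ ⊂ U, with arbitrary nonnegative couplings. The laws of the clusters meeting Q under φ_U and under φ_{U′} differ in total variation by at most φ_U(Q ↔ U∖U′).*

*Proof.* Regard φ_{U′} as φ_U conditioned on all edges not in U′ being closed. Generate samples ω of φ_U and ω′ of φ_{U′} together, one edge at a time, keeping ω′ ≤ ω by fact 3. Always choose an unrevealed edge with an endpoint that lies in U∖U′ or is already known to be connected to it in ω.

When no such edge remains, let S be the set of sites reached, including U∖U′. The edges between S and U∖S are closed in both samples. Both conditional laws on U∖S are therefore φ_{U∖S}, and we complete the two samples identically. Their clusters meeting Q agree unless S meets Q. ∎

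### 3.3. Description of the Multilevel Procedure

Let L ≥ 2, N = |Λ_L|, and 0 < β ≤ β_c. Put

$$
K=\lceil\log_2L\rceil+1,\qquad q=\lceil C_1\log(N/\delta)\rceil,
$$

where C₁ is large enough that q ≥ K and 2^q ≥ 2dN. With θ = log tanh β, the levels have parameters

$$
\theta_0=\theta-2q,\qquad\theta_k=\theta-4^{-k}\quad(1\le k<K),\qquad\theta_K=\theta.
$$

Let β_k be the corresponding inverse temperatures. For 1 ≤ k < K we have β_k ≤ β_c − c4^{−k}, and ξ(c4^{−k}) ≤ Cq2^k. We may therefore fix an integer C₂ such that the *buffer width* b_k = C₂q²2^k satisfies

$$
b_k\ge4q\,\xi(c4^{-k}). \tag{18}
$$

Two procedures call each other. Each takes a set U ⊂ Λ_L and returns an approximate sample of $\phi_{U,\beta_k}$.

**Cool_k(U)**, for 1 ≤ k ≤ K, has three steps.

1. Call Tile_{k−1}(U) and convert its output to an even subgraph.
2. Pass from θ_{k−1} to θ_k in the smallest number of cooling stages allowed by (17), with n = |U|.
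3. Convert the result to a random-cluster configuration.

**Tile_0(U)** returns the configuration with no open edges.

**Tile_k(U)**, for 1 ≤ k < K, also has three steps.

1. Partition Z^d into a grid of cubes of side qb_k, with a uniformly random shift. For each cube Q, let Q⁺ be the set of sites within distance b_k of Q. Set R = U.
2. Take the cubes that meet U in a fixed order. If Q meets R, call Cool_k(R ∩ Q⁺). Keep the clusters of its output that meet Q, with their open edges, and remove their sites from R. Discard the other clusters.
3. Return the union of the clusters kept.

The algorithm is the single call Cool_K(Λ_L). If it has not finished after 2^{q/2} operations, it stops and returns the empty configuration.

Since whole clusters are removed, every subproblem is again an Ising model with free boundary conditions. The bounds of Section 3.1 thus apply to all subproblems, however irregular their shape.

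### 3.4. Accuracy and Work

**Sampling Theorem.** *Let d ≥ 4, L ≥ 2, and 0 < β ≤ β_c. If C₁ is large enough, the output of the algorithm is within total-variation distance δ of $\phi_{\Lambda_L,\beta}$. The expected number of operations is at most*

$$
C\,N\,L^{(d-4)/2}\log^C(N/\delta). \tag{19}
$$

*The same conclusions hold for loop and spin configurations on Λ_L.*

*Proof.* We compare the algorithm with a *corrected run*, which has no time limit. At each of the following checkpoints, the corrected run uses a maximal coupling to replace its current data by a sample of a prescribed law.

(a) The output of Tile_0(U) is replaced by a sample of $\phi_{U,\beta_0}$.

(b) In each cooling stage, the input is replaced by a sample of the measure ν of the Cooling Lemma. The output is replaced by a sample of μ_{θ+Δ}.

(c) In step 2 of Tile_k, the clusters kept are replaced by the clusters meeting Q in a sample of $\phi_{R,\beta_k}$.

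These corrections serve only the analysis, and their cost is not counted. By fact 4 and induction on k, each corrected procedure returns an exact sample of $\phi_{U,\beta_k}$, whatever happened before it was called.

Each correction changes the data with probability at most 2^{−q}. For (a), the probability that some edge is open is at most 2dNe^{−2q}. For (b), this is the Cooling Lemma. For (c), the Localization Lemma together with (2), (13), and (18) gives the bound 2N²2^{−4q}.

Next we bound the work of the corrected run. Every set passed to Cool_k has at most (Cq³2^k)^d sites; this includes k = K. For k ≥ 2 we have θ_k − θ_{k−1} ≤ 4^{1−k}, while θ_1 − θ_0 ≤ 2q. Since B_N ≤ Cq, the number of stages in a call of Cool_k is at most

$$
1+q^C\,4^{-k}\,2^{kd/2}\le q^C\,2^{k(d-4)/2}. \tag{20}
$$

By the Cooling Lemma, the expected work per site of such a call, excluding its recursive call, obeys a bound of the same form. The conversions and the sorting of sites into cubes add O(q) operations per site.

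The sets that Tile_k(U) passes to Cool_k have total size at most Σ_Q |U ∩ Q⁺|. Averaged over the shift, this sum equals (1 + 2/q)^d |U|. The expected total size of all the sets at any one level is therefore at most

$$
(1+2/q)^{dK}N\le e^{2d}N.
$$

Summing over the K ≤ q levels, we find that the expected work of the corrected run is at most

$$
\mathcal W=q^CNL^{(d-4)/2}.
$$

Finally, each site lies in at most 2^d of the enlarged cubes Q⁺ of a grid. The total size at any level thus never exceeds 2^{dK}N ≤ CN². By (20), the number of checkpoints never exceeds M = q^C N³.

The actual and corrected runs can be coupled to agree until a correction changes the data or the time limit is reached. The error of the actual run is therefore at most

$$
M2^{-q}+\mathcal W\,2^{-q/2},
$$

and its expected work is at most $\mathcal W+2^{q/2}M2^{-q}$. The exponents C above do not depend on C₁. For large C₁, both M and $\mathcal W$ are at most δ2^{q/2}/2, which proves the assertions about φ. The last assertion follows from fact 1. ∎

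Equation (20) shows the special role of four dimensions. At correlation length 2^k, the temperature must move by about 4^{−k}. The energy of a correlation volume fluctuates by about 2^{kd/2}. When d = 4 these factors cancel, and every level takes only polylogarithmically many sweeps.

## 4. CALCULATION OF THERMODYNAMIC LIMITS

### 4.1. The Finite-Size Error

**Finite-Size Lemma.** *Let d ≥ 4 and β_* ≤ β ≤ β_c, and let e be an edge at the origin. For L ≥ 2,*

$$
0\le\langle\sigma_e\rangle_\beta-\langle\sigma_e\rangle_{\Lambda_L,\beta}\le CL^{2-d}\log^C(2L). \tag{21}
$$

*Proof.* By Griffiths' inequality, the difference is nonnegative and decreases with L. It thus suffices to bound it by Cr^{2−d} log r when L = ⌈C₃ r log² r⌉, where r is a large integer and C₃ is a large constant.

Put t = r⁻². Define couplings J by lowering β to β − t on every edge if d = 4, and on every edge not contained in Λ_r if d ≥ 5. We work in Λ_M, with M > L arbitrary.

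First lower the couplings continuously, by an amount s that runs from 0 to t. The average of σ_e decreases at the rate Σ⟨σ_e; σ_{e′}⟩, where the sum is over the edges e′ being lowered. For d ≥ 5, (9) and (10) bound this rate by

$$
C\sum_{|x|\ge r}|x|^{4-2d}\le Cr^{4-d}.
$$

For d = 4, (15), (10), and (11) bound it by

$$
8\sum_xG_{\beta-s}(x)^2\le8\sum_{|x|\le1/s}W(x)^2+Cs^2\chi(\beta-s)\le C\log(2/s). \tag{22}
$$

In both cases, integration over s yields

$$
\langle\sigma_e\rangle_{\Lambda_M,\beta}-\langle\sigma_e\rangle_{\Lambda_M,J}\le Cr^{2-d}\log r. \tag{23}
$$

Next apply (2) and the Localization Lemma with Q = {0}:

$$
\langle\sigma_e\rangle_{\Lambda_M,J}-\langle\sigma_e\rangle_{\Lambda_L,J}\le\sum_{|z|=L+1}\langle\sigma_0\sigma_z\rangle_{\Lambda_M,J}.
$$

Starting from z, iterate the Simon–Lieb inequality with translates of a set S ⊂ Λ_{ξ(t)−1} that satisfies (12) at β − t, intersected with Λ_M. During the first ⌊(L − r)/ξ(t)⌋ iterations these translates avoid Λ_r, so each iteration gains a factor 1/2. The last sum is therefore at most

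$$
CL^{d-1}2^{-(L-r)/\xi(t)}.
$$

Since ξ(t) ≤ Cr log r, this is at most Cr^{2−d} when C₃ is large.

Finally, $\langle\sigma_e\rangle_{\Lambda_L,J}\le\langle\sigma_e\rangle_{\Lambda_L,\beta}$. Combine these bounds with (23) and let M → ∞. ∎

### 4.2. The Energy and Other Local Observables

**Thermodynamic Limit Theorem.** *Let d ≥ 4, let β_* > 0, and let F be a function of finitely many spins. There is an algorithm that, given β ∈ [β_*, β_c] and ε, returns an estimate of ⟨F⟩_β with mean-square error at most ε². Its expected number of operations is at most*

$$
C\varepsilon^{-2}\quad(d\ge5),\qquad\qquad C\varepsilon^{-2}\log^C(1/\varepsilon)\quad(d=4),
$$

*where C depends only on d, F, and β_*.*

*Proof.* The function F is a linear combination of products σ_A, and those with |A| odd have mean zero. We may thus assume F = σ_A with |A| even and positive. It suffices to attain mean-square error Cε² for small ε.

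Choose a finite edge set Γ with ∂Γ = A, so that σ_A = ∏_{e∈Γ} σ_e. Let L be a multiple of 4 of order ε^{−1/(d−2)} log^C(1/ε), with a sufficiently large exponent C. Define

$$
X(\eta)=\frac1{|\Lambda_{L/2}|}\sum_{x\in\Lambda_{L/2}}\ \prod_{e\in\Gamma+x}\tau^{1-2\eta_e}.
$$

This function is bounded by a constant and can be evaluated in O(N) operations, where N = |Λ_L|. The algorithm has three steps.

1. Generate an even subgraph of Λ_L by the Sampling Theorem, with δ = ε⁵.
2. Make T = ⌈B_N/(Nε²)⌉ sweeps, measuring X after each.
3. Return the average of the measurements. If step 2 has used ε⁻⁵ operations without finishing, stop and return 0 instead.

Suppose first that step 1 is exact and that there is no time limit.

*Bias.* Put $Y_x(\omega)=\prod_{e\in\Gamma+x}(2\omega_e/p-1)$, and let Y be the average of Y_x over x ∈ Λ_{L/2}. Under the coupling of fact 1, the conditional mean of Y given η is X(η).

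Changing one edge changes Y_x by at most a = (2/p)^{|Γ|}. Hence both functions

$$
a\sum_{e\in\Gamma+x}\omega_e\ \pm\ Y_x \tag{24}
$$

are increasing. Compare their means in Λ_L with their means in a box that tends to Z^d. By (2) and fact 3,

$$
\big|\langle\sigma_A\rangle_\beta-\phi_{\Lambda_L}[Y_x]\big|\le\frac{ap}2\sum_{e\in\Gamma+x}\big(\langle\sigma_e\rangle_\beta-\langle\sigma_e\rangle_{\Lambda_L,\beta}\big).
$$

Each edge in this sum lies at the center of a translate of Λ_{L/4} contained in Λ_L. By (21) and Griffiths' inequality, the bias is at most Cε.

*Variance.* By (24), both functions a|Γ| |ω|/|Λ_{L/2}| ± Y are increasing. By the FKG inequality their covariance is nonnegative. Together with (16), this gives

$$
\operatorname{Var}X\le\operatorname{Var}Y\le CN^{-2}\operatorname{Var}|\omega|\le CB_N/N.
$$

By the Relaxation Theorem, measurements j sweeps apart have correlation at most e^{−j}. Their average therefore has variance at most 3 Var X/T ≤ Cε².

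*Work.* The expected work of step 2 is at most

$$
CTNB_N\le C(B_N^2\,\varepsilon^{-2}+NB_N). \tag{25}
$$

By (19), the expected work of step 1 is at most

$$
C\,\varepsilon^{-(3d-4)/(2d-4)}\log^C(1/\varepsilon). \tag{26}
$$

The term NB_N also obeys (26). The exponent (3d − 4)/(2d − 4) equals 2 when d = 4. When d ≥ 5 it is at most 11/6, and B_N is bounded. This gives the stated totals.

It remains to restore the sampling error and the time limit. The right side of (25) is at most Cε⁻³, so the ideal run reaches the limit with probability at most Cε². The actual run can be coupled to start from the same configuration except with probability ε⁵. As X is bounded, these two events add at most Cε² to the mean-square error. They add at most ε⁵ · ε⁻⁵ = 1 to the expected work. ∎

### 4.3. The Susceptibility

We first note a classical consequence of (9). The quantity χ_U = max_x Σ_y ⟨σ_xσ_y⟩_{U,β} grows with β at a rate at most 2dχ_U². Hence 1/χ_U decreases at a rate at most 2d. Letting U increase to Z^d, we obtain

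$$
\chi(\beta)\le u\quad\Longrightarrow\quad\chi\Big(\beta+\frac1{4du}\Big)\le2u\ \ \text{ and }\ \ \beta+\frac1{4du}<\beta_c. \tag{27}
$$

The strict inequality follows by applying the first conclusion twice.

**Susceptibility Lemma.** *Let d ≥ 4 and β > 0, and let a number u ≥ χ(β) be given. Then χ(β) can be estimated to relative accuracy ε, with failure probability at most δ, in an expected number of operations at most*

$$
C\,u^{(3d-4)/4}\,\varepsilon^{-2}\log^C\!\big(u/\varepsilon\delta\big).
$$

*Proof.* By (27), the decay bound (13) holds with t = 1/(4du). Take r = ⌈Cξ(t) log(u/ε)⌉. Write M_r for the sum of the spins in Λ_r. For the model on Λ_{2r}, consider

$$
X=M_rM_{2r}/|\Lambda_r|.
$$

By Griffiths' inequality, the mean of X lies between $\sum_{y\in\Lambda_r}\langle\sigma_0\sigma_y\rangle_{\Lambda_r,\beta}$ and χ. By the Localization Lemma, these two numbers differ by at most

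$$
(1+|\Lambda_r|)\sum_{|y|>r}G_\beta(y).
$$

By (13), this is at most ε/2 when the constant in r is large. Since χ ≥ 1, the relative bias is at most ε/2.

By (9),

$$
\langle X^2\rangle\le\frac{\langle M_r^2\rangle\langle M_{2r}^2\rangle+2\langle M_rM_{2r}\rangle^2}{|\Lambda_r|^2}\le(2^d+2)\chi^2.
$$

Take the median of O(log(2/δ)) averages, each of O(ε⁻²) independent samples of X. It has the required accuracy with probability at least 1 − δ/2. Generate the samples by the Sampling Theorem, with total-variation errors that add up to at most δ/2. Since r is u^{1/2} times logarithmic factors, (19) gives the stated work. ∎

### 4.4. Calculation of T_c

As in Section 3.4 of ref. 1, the critical point is located by a sequence of increasingly large simulations. Inequality (27) lets us make the whole approach from the high-temperature side.

Start with β⁽¹⁾ = 1/(4d) and u₀ = 1. For j = 1, 2, … perform two steps.

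1. Apply the Susceptibility Lemma at β^{(j)}, with upper bound 2u_{j−1}, relative accuracy 1/3, and failure probability 1/(32j²). Let u_j be the larger of 1 and 3/2 times the estimate.
2. Set β^{(j+1)} = β^{(j)} + 1/(4du_j).

**Critical Temperature Theorem.** *Let d = 4.*

(a) *There is an algorithm that uses at most Cε⁻² log^C(1/ε) operations and, with probability at least 3/4, returns a number in [β_c − ε, β_c).*

(b) *There is an algorithm that, given 0 < β < β_c and ε, has the following property with probability at least 3/4: it stops within Cχ(β)²ε⁻² log^C(χ(β)/ε) operations and returns χ(β) to relative accuracy ε.*

*Proof.* Call step j successful if χ(β^{(j)}) ≤ u_j ≤ 2χ(β^{(j)}). Since χ(0) = 1, (27) shows that, as long as all earlier steps have succeeded, β^{(j)} < β_c and the upper bound supplied in step 1 is valid. Thus all steps succeed except with probability at most Σ_j 1/(32j²) < 1/16.

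Put t_j = β_c − β^{(j)}. After a successful step, (11) and (27) give

$$
t_{j+1}\le t_j\Big(1-\frac c{\log(2/t_j)}\Big),\qquad t_j>\frac1{4du_j}. \tag{28}
$$

For (a), stop and return β^{(j)} as soon as u_j ≥ u_* := C₄ε⁻¹ log(2/ε). If all steps have succeeded, then χ(β^{(j)}) ≥ u_*/2 at that moment. For large C₄, (11) then forces t_j ≤ ε.

Before that moment t_j > 1/(4du_*). By (28), the procedure therefore stops within O(log²(2/ε)) steps. Every upper bound it uses is at most 2u_*. By the Susceptibility Lemma with d = 4, the expected work up to stopping or to the first failure is at most Cε⁻² log^C(1/ε). Impose a time limit of eight times this bound. The total failure probability is then below 1/16 + 1/8.

For (b), stop as soon as β^{(j+1)} ≥ β. Until then t_j ≥ β_c − β > 1/(4dχ(β)), unless the procedure stops at its first step. By (28), it takes O(log²(2χ(β))) successful steps, and all of them have u_j ≤ 4χ(β).

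At the end, (27) gives χ(β) ≤ 2u_j. Apply the Susceptibility Lemma at β with this bound, accuracy ε, and failure probability 1/16. By Markov's inequality, the work up to the end or to the first failure exceeds the stated bound with probability at most 1/8. The three failure probabilities add up to at most 1/4. ∎

Taking the median of O(log(1/δ)) runs of (a) reduces the failure probability to δ. Since β_c is a positive constant, the same work bound holds for T_c = 1/β_c.

Integrating (22) shows that, in four dimensions, the energy at β_c − t differs from its critical value by at most Ct log(2/t). Part (a) and the Thermodynamic Limit Theorem thus give the critical energy to accuracy ε, with probability at least 3/4, in Õ(ε⁻²) operations and with no input other than ε.

## 5. SUMMARY

For the zero-field Ising model with d ≥ 4 and β ≤ β_c, the costs described in the Introduction are dealt with as follows.

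1. *Critical slowing down.* The weighted worm process decorrelates every function of the loop configuration in O(1) operations per site when d ≥ 5, and in O(log N) operations per site when d = 4.
2. *The volume factor.* The spatial average of a local observable has variance O(B_N/N), so each sweep supplies almost as many effective measurements as there are sites.
3. *Equilibration.* The multilevel procedure equilibrates a lattice large enough for accuracy ε in Õ(ε⁻²) operations when d = 4, and in o(ε⁻²) operations when d ≥ 5.

What remains is the statistical factor ε⁻², multiplied by logarithms when d = 4. This is the standard of optimality set in ref. 1; we claim no lower bound for arbitrary algorithms.

Several cases stay open. The ordered phase and nonzero fields are not treated. For d ≥ 5, the argument of Section 4.4 finds β_c only in Õ(ε^{−(3d−4)/4}) operations, so there the bound O(ε⁻²) at criticality assumes that β_c is supplied. For d = 3, the Relaxation Theorem and the infrared bound still show that a sweep of a critical free box of side L costs O(L⁴) in equilibrium. This is not enough to reach ε⁻².
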